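# A Short Proof of the Regret Bounds for Hierarchical Inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Hierarchical Inference (HI), a device runs a small local model and offloads a sample to a server when the model's confidence falls below a threshold. Al-Atat, Datta, Moharir, and Champati introduced two algorithms that learn this threshold online. They showed that Hedge-HI has regret $O(T^{2/3}\mathbb E[N_T]^{1/3})$, where $N_T$ counts the distinct confidence values seen in $T$ rounds. For Hedge-HI-Restart, they obtained a logarithmic dependence on $\mathbb E[N_T]$ with high probability, assuming that the optimal threshold is an atom of the confidence distribution. We derive both theorems from a single inequality about one round of play. Since the device has only two actions, this inequality involves only two scalars. The proofs are self-contained and give better constants. For Hedge-HI-Restart, they also remove the exponential dependence on the restart time, and they yield the same rate in expectation without the atom assumption.

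**Keywords:** Hierarchical Inference, Online Learning, Exponential Weights, Branching Experts

## 1 INTRODUCTION

Small Deep Learning (DL) models let end devices classify data locally, but they make more mistakes than the large models hosted on servers. Hierarchical Inference combines the two. The device inspects the confidence of its local model and pays for remote inference when that confidence is low. Learning the right confidence threshold online is the HI Learning (HIL) problem. It has two difficulties: the set of relevant thresholds grows over time, and a local mistake is detected only when the sample is offloaded.

Al-Atat et al. [1] addressed both with Hedge-HI, denoted $\boldsymbol\pi^{\mathrm H}$. For exploration rate $\epsilon$ and learning rate $\eta$, their main theorem [1, Theorem 1] is

$$R_T(\boldsymbol\pi^{\mathrm H})\le\Big(\epsilon+\frac{\eta}{2\epsilon}\Big)T+\frac{\mathbb E_{\mathbf Z}[N_T]\log 2}{\eta}.\tag{1}$$

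Their second algorithm, Hedge-HI-Restart, freezes the set of thresholds after round $\tau$. On the event that the optimal threshold has appeared by then, [1, Theorem 2] bounds its regret by $h(\mathbb E_{\mathbf Z}[N_\tau])$, where

$$h(n)=\Big(\epsilon+\frac{\eta}{2\epsilon}\Big)T+\frac{(2e^{\eta\tau}+1)\log n}{\eta}.\tag{2}$$

We analyze the same two algorithms by following one number: the comparator's weight divided by the total weight, which we call its *share*. Our contributions are as follows.

- We show that the regret of a round is paid for by growth in the logarithm of the share (Lemma 2). All thresholds that disagree with the comparator take the same action, so the change in the share has an exact two-term formula.
- We prove (1) for every input sequence, with $\eta/(8\epsilon)$ in place of $\eta/(2\epsilon)$ (Theorem 1). The share starts at 1, ends at most 1, and is at worst halved by each new confidence value.
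- We prove a stronger form of (2) without analyzing the rounds before the restart (Theorem 2). A symmetry argument then removes the assumption that the optimal threshold is ever observed.

No external regret bound, and no lemma of [1], is used.

## 2 RELATED WORKS

We first review online learning for HI, and then compare our proofs with earlier analyses of Hedge.

### 2.1 Online Learning for HI

Moothedath et al. [14] formulated HIL. They ran exponential weights over a continuum of thresholds, with an importance-weighted estimate of the kind used in label-efficient prediction [4]. Beytur et al. [3] studied several devices, and Zhang et al. [16] several layers. Chattopadhyay et al. [5] obtained logarithmic regret in a stochastic model where accuracy increases with confidence. These works analyze other algorithms, and we know of no proof of (1) or (2) besides those in [1].

### 2.2 Prediction with Expert Advice

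**Growing expert sets.** Hedge [8] was extended to branching experts by Gofer et al. [10], and further by Wu et al. [15]. Datta et al. [6] studied experts generated by random partitions of a cube. The link between HIL and branching experts is due to [1]. So is the observation, which we reuse, that a new threshold at most doubles the total weight of Hedge-HI.

**The existing proofs.** To prove (1), the authors of [1] partition the thresholds into cells and compare the learner's loss with a cumulative pseudo-loss. They bound the total weight from below by exchanging a minimum with an expectation. They bound it from above by successive estimates of the exponential, the logarithm, and the squared loss. Ours is still an exponential-weights argument, but it replaces these steps by a rounding observation and one scalar inequality.

For (2), the authors run two further weight analyses. The first, [1, Lemma 5], treats the rounds before the restart using the AM–GM inequality and a harmonic sum. The second, [1, Lemma 6], is deferred to a technical report. We show that the first is unnecessary, while the second is immediate from our Lemma 2.

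**Borrowed techniques.** Measuring progress by the comparator's normalized log-weight is the relative-entropy method; see [9], and [7, Appendix A] for a changing set of experts. Inequality (4) below is the Bernoulli case of Hoeffding's lemma [12]. Building a finite expert set from past i.i.d. samples goes back to Lazaric and Munos [13] and Beygelzimer et al. [2, Section 5]. The latter also write off the initial rounds, and they control the approximation error by Sauer's lemma and a union bound. For one fixed threshold, a leave-one-out argument in the style of [11] suffices.

## 3 SYSTEM MODEL

***Confidence Metric and Losses.*** In round $t\in\{1,\dots,T\}$, the device observes a confidence value $Z_t\in\mathcal Z\subseteq[0,1]$. It either accepts the local inference, with loss $\Phi_t\in[0,1]$, or offloads, with loss $\Lambda_t\in[0,1]$. As in [1], the device learns $\Lambda_t$ in every round, but learns $\Phi_t$ only by offloading. Let $N_t$ be the number of distinct values among $Z_1,\dots,Z_t$, with $N_0=0$.

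A threshold $\theta\in[0,1]$ offloads if $Z_t<\theta$ and accepts otherwise. We write $l_t(\theta)$ for its loss in round $t$, and $l_t(\pi_t)$ for the loss of an algorithm $\boldsymbol\pi$. The totals over $T$ rounds are $L_T(\theta)$ and $L_T(\boldsymbol\pi)$.

***Regret Minimization.*** The input sequence $(Z_t,\Lambda_t,\Phi_t)_{t\le T}$ does not depend on the algorithm's random choices. For a fixed input sequence, define

$$\rho_T(\boldsymbol\pi,\theta)=\mathbb E[L_T(\boldsymbol\pi)]-L_T(\theta).$$

The regret studied in [1] is $R_T(\boldsymbol\pi)=\mathbb E_{\mathbf Z}[\rho_T(\boldsymbol\pi,\theta^*)]$, where $\theta^*$ minimizes $\mathbb E_{\mathbf Z}[L_T(\theta)]$ over $\mathcal Z$. The $Z_t$ are i.i.d. in [1]. We use this only where stated.

**Notation:** $\mathbb E$ averages over the algorithm's choices, and $\mathbb E_{\mathbf Z}$ over the input. For a finite set $\mathcal B$, we write $w(\mathcal B)=\sum_{b\in\mathcal B}w(b)$. Throughout, $\epsilon\in(0,1]$, $\eta>0$, and

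$$\kappa=\epsilon+\frac{\eta}{8\epsilon}.$$

## 4 SAMPLE PATH ANALYSIS

We need one fact about thresholds. Define the *pool* $\mathcal B_t=\{1,Z_1,\dots,Z_t\}$, and let $\lceil\theta\rceil_t$ be its smallest element that is at least $\theta$.

**Lemma 1.** *For every $\theta\in[0,1]$, the thresholds $\theta$ and $\lceil\theta\rceil_t$ take the same actions in rounds $1,\dots,t$.*

*Proof.* They disagree in round $i$ exactly when $\theta\le Z_i<\lceil\theta\rceil_t$. For $i\le t$ this contradicts minimality, since $Z_i\in\mathcal B_t$. □

## 5 THE HEDGE-HI ALGORITHM

### 5.1 Algorithm Design

We recall the algorithm of [1]. Let $\zeta_1,\dots,\zeta_T$ be independent Bernoulli($\epsilon$) coins. For every $\theta\in[0,1]$, put

$$\tilde l_t(\theta)=\begin{cases}\Lambda_t&\text{if }Z_t<\theta,\\ \zeta_t\Phi_t/\epsilon&\text{if }Z_t\ge\theta,\end{cases}\qquad w_1(\theta)=1,\qquad w_{t+1}(\theta)=w_t(\theta)e^{-\eta\tilde l_t(\theta)}.$$

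> **Algorithm 1: Hedge-HI [1].** In round $t$:
> 1. Observe $Z_t$ and draw $b\in\mathcal B_t$ with probability $w_t(b)/w_t(\mathcal B_t)$.
> 2. Draw $\zeta_t$. Offload if $Z_t<b$ or $\zeta_t=1$, and accept otherwise.
> 3. Update the weights.

Only the weights in the pool are stored. By Lemma 1, a new value $Z_t$ obtains its weight by copying that of its *parent* $\lceil Z_t\rceil_{t-1}$. Appendix A.1 discusses three conventions that are ambiguous in [1], including the choice of the initial threshold.

### 5.2 Regret Analysis

Fix an input sequence and a comparator $\theta\in[0,1]$, which need not belong to the pool. Its shares before and after the update of round $t$ are

$$s_t=\frac{w_t(\theta)}{w_t(\mathcal B_t)},\qquad s_t'=\frac{w_{t+1}(\theta)}{w_{t+1}(\mathcal B_t)}.$$

**Lemma 2.** *Whatever finite pool and positive weights are used in round $t$, conditionally on the earlier rounds,*

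$$\mathbb E[l_t(\pi_t)]-l_t(\theta)\le\kappa+\frac1\eta\,\mathbb E\Big[\log\frac{s_t'}{s_t}\Big].\tag{3}$$

*Proof.* Let $r$ be the probability that the drawn threshold disagrees with $\theta$ on $Z_t$. All such thresholds take the same action. Their loss exceeds that of $\theta$ by $d=\pm(\Phi_t-\Lambda_t)$, and their estimated loss exceeds that of $\theta$ by $\tilde d=\pm(\zeta_t\Phi_t/\epsilon-\Lambda_t)$. The sign is $+$ if $\theta$ offloads and $-$ otherwise. The coin overrides the drawn threshold with probability at most $\epsilon$, so the left side of (3) is at most $\epsilon+rd$.

By the update rule,

$$\log\frac{s_t}{s_t'}=\log\big(1-r+re^{-\eta\tilde d}\big)\le-\eta r\tilde d+\frac{\eta^2\tilde d^{\,2}}{8}.\tag{4}$$

The inequality holds because $f(x)=\log(1-r+re^x)$ satisfies $f(0)=0$, $f'(0)=r$, and $f''=f'(1-f')\le1/4$.

Now $\mathbb E[\tilde d]=d$ and $\mathbb E[\tilde d^{\,2}]=d^2+\Phi_t^2(1/\epsilon-1)\le1/\epsilon$. Taking expectations in (4) therefore gives $rd\le\eta/(8\epsilon)+\eta^{-1}\mathbb E[\log(s_t'/s_t)]$. □

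**Theorem 1.** *For every input sequence and every $\theta\in[0,1]$,*

$$\rho_T(\boldsymbol\pi^{\mathrm H},\theta)\le\Big(\epsilon+\frac{\eta}{8\epsilon}\Big)T+\frac{N_T\log2}{\eta}.$$

*In particular, (1) holds.*

*Proof.* By Lemma 1, after any round every threshold has the same weight as some member of the pool. Hence no threshold outweighs the pool. Applied to $\theta$, this gives $s_T'\le1$. Applied to a new value $Z_t$, it gives $w_t(\mathcal B_t)\le2w_t(\mathcal B_{t-1})$. The pool changes at most $N_T$ times and $s_0'=1$, so

$$\prod_{t=1}^T\frac{s_t'}{s_t}=s_T'\prod_{t=1}^T\frac{s_{t-1}'}{s_t}=s_T'\prod_{t=1}^T\frac{w_t(\mathcal B_t)}{w_t(\mathcal B_{t-1})}\le2^{N_T}.$$

Taking expectations in (3) and summing over $t$ proves the bound. For (1), set $\theta=\theta^*$ and apply $\mathbb E_{\mathbf Z}$. □

**Corollary 1.** *Let $a=\mathbb E_{\mathbf Z}[N_T]\log2$, $\epsilon=\frac12(a/T)^{1/3}$, and $\eta=8\epsilon^2$. Then $R_T(\boldsymbol\pi^{\mathrm H})\le\frac32T^{2/3}a^{1/3}$.*

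*Proof.* The terms $\eta T/(8\epsilon)$ and $a/\eta$ both equal $\epsilon T$. □

The parameters of [1] are $\epsilon=(a/(2T))^{1/3}$ and $\eta=2\epsilon^2$. Substituting them in (1) recovers the bound $3T^{2/3}(a/2)^{1/3}$ of [1, Corollary 2].

## 6 HEDGE-HI WITH SINGLE RESTART

We now apply Lemma 2 to the second algorithm of [1], denoted $\boldsymbol\pi^{\mathrm{HR}}$.

> **Algorithm 2: Hedge-HI-Restart [1], with parameter $1\le\tau\le T$.**
> 1. Run Hedge-HI for $\tau$ rounds.
> 2. Reset all weights to 1, and continue with the pool fixed at $\mathcal B_\tau$.

**Theorem 2.** *(a) For every input sequence and every $\theta\in\mathcal B_\tau$,*

$$\rho_T(\boldsymbol\pi^{\mathrm{HR}},\theta)\le\tau+\kappa T+\frac{\log|\mathcal B_\tau|}{\eta}.$$

*(b) If the $Z_t$ are i.i.d., with any distribution, then*

$$R_T(\boldsymbol\pi^{\mathrm{HR}})\le\tau+\frac{T}{\tau+1}+\kappa T+\frac{\log(1+\mathbb E_{\mathbf Z}[N_\tau])}{\eta}.$$

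*Proof.* (a) The first $\tau$ rounds contribute at most $\tau$. Afterwards the pool is fixed, so $s_{t+1}=s_t'$ for $\tau<t<T$, while $s_{\tau+1}=1/|\mathcal B_\tau|$ and $s_T'\le1$. Summing (3) over $t>\tau$ gives the claim.

(b) Apply (a) to $\lceil\theta^*\rceil_\tau$. This threshold disagrees with $\theta^*$ only in rounds $t>\tau$ with $\theta^*\le Z_t<\lceil\theta^*\rceil_\tau$, and each such round costs at most 1. In such a round, $Z_t$ is the unique smallest of those among $Z_1,\dots,Z_\tau,Z_t$ that are at least $\theta^*$. At most one of these $\tau+1$ variables has this property, so by symmetry it has probability at most $1/(\tau+1)$. Finally, use $|\mathcal B_\tau|\le1+N_\tau$ and Jensen's inequality. □

Part (a) contains the bound (2). If $|\mathcal B_\tau|\ge2$, then $\eta\tau\le e^{\eta\tau}\le2e^{\eta\tau}\log|\mathcal B_\tau|$. If $\mathcal B_\tau=\{\theta^*\}$, the algorithm follows $\theta^*$ except when exploring, so its regret is at most $\epsilon T$. In both cases,

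$$\rho_T(\boldsymbol\pi^{\mathrm{HR}},\theta^*)\le h(|\mathcal B_\tau|)\qquad\text{whenever }\theta^*\in\mathcal B_\tau.\tag{5}$$

This is the sample-path form of [1, Theorem 2]. Appendix A.2 gives the averaged forms.

**Corollary 2.** *Let the $Z_t$ be i.i.d. Put $a=\log(1+\mathbb E_{\mathbf Z}[N_T])$, $\epsilon=\frac12(a/T)^{1/3}$, $\eta=8\epsilon^2$, and $\tau=\lfloor\sqrt T\rfloor$. Then*

$$R_T(\boldsymbol\pi^{\mathrm{HR}})\le2\sqrt T+\tfrac32\,T^{2/3}\big(\log(1+\mathbb E_{\mathbf Z}[N_T])\big)^{1/3}.$$

*Proof.* Substitute in Theorem 2(b), using $N_\tau\le N_T$. □

This is the rate of [1, Corollary 3], with the same $O(\min(t,\sqrt T))$ work in round $t$. It has no failure probability, and it covers continuous confidence distributions, which the atom assumption excludes.

*Remark:* The $\Omega(\sqrt{TN_T})$ lower bound that [1] quotes from [10] concerns adversarially chosen arrivals, so it does not conflict with Corollary 2.

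## 7 CONCLUSION

Both regret theorems of [1] follow by summing one inequality for the comparator's share of the weight. For Hedge-HI, each new confidence value costs at most a factor of two in that share. For Hedge-HI-Restart, the share starts at $1/|\mathcal B_\tau|$ after the restart, and the earlier rounds need no analysis. Rounding the optimal threshold into the frozen pool costs at most $T/(\tau+1)$ in expectation, so that threshold never has to be observed.

## A CORRESPONDENCE WITH THE PUBLISHED STATEMENTS

This appendix matches our statements to the wording of [1]. The proofs above do not depend on it.

### A.1 Conventions

**Ties.** Both tie rules appear in [1]. We follow its loss function and pseudocode, which accept when $Z_t=\theta$. For the other rule, start the pool at 0 and round down. The proofs are then mirror images of those above.

**Exploration.** We draw $\zeta_t$ in every round, as the text and analysis of [1] do. Its pseudocode shows the draw only in the accepting branch, although the weight update needs it in both.

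**Initial threshold.** The pseudocode of [1] allows any initial threshold $\theta_0$, but presupposes that every new value has a parent. Our choice $\theta_0=1$ guarantees this. So does $\theta_0=\max\mathcal Z$, when it exists, with comparators restricted to $\mathcal Z$.

Some such choice is necessary. Take $\mathcal Z=\{\frac12,1\}$, $\theta_0=Z_t=\frac12$, $\Phi_t=1$, and $\Lambda_t=\frac12$. Then the regret is $(1-\epsilon)T/2$, which violates (1) for tuned parameters and large $T$.

For arbitrary $\theta_0$, the proof of Theorem 1 still applies whenever parents exist and $\theta$ lies in the final pool. This is the case treated in [1, (15)]. Theorem 2(a) does not use the value of $\theta_0$.

### A.2 Averaged Forms of (5)

In [1, Theorem 2], the $Z_t$ are i.i.d. and $\mathbb P(Z_t=\theta^*)=\nu>0$. The bound $h(\mathbb E_{\mathbf Z}[N_\tau])$ is asserted with probability $q_\tau=1-(1-\nu)^\tau$. Since $R_T$ is not random, this qualifier refers to the event $G=\{\theta^*\in\{Z_1,\dots,Z_\tau\}\}$, which has probability $q_\tau$. Write $\rho=\rho_T(\boldsymbol\pi^{\mathrm{HR}},\theta^*)$.

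The proof in [1] identifies $N_\tau$ with the pool size, bounds $\rho$ on $G$, and averages the right side. The same conclusion follows from (5), because $h$ is nonnegative and concave on $[1,\infty)$:

$$\mathbb E_{\mathbf Z}[\rho\,\mathbb 1(G)]\le h(\mathbb E_{\mathbf Z}|\mathcal B_\tau|).$$

A stricter reading leaves the initial threshold out of $N_\tau$ and conditions on $G$. The bound holds in this form too:

$$\mathbb E_{\mathbf Z}[\rho\mid G]\le h(n)\qquad\text{if } n=\mathbb E_{\mathbf Z}[N_\tau]\ge2.\tag{6}$$

To see this, let $M$ count the distinct values other than $\theta^*$ among $Z_1,\dots,Z_\tau$. If $\nu<1$, redraw each occurrence of $\theta^*$ from the law of $Z_1$ given $Z_1\ne\theta^*$. This cannot decrease $M$, and it produces the law of the sample given $G^c$. Thus $\mathbb E_{\mathbf Z}[M\mid G^c]\ge\mathbb E_{\mathbf Z}[M]$, and so $\mathbb E_{\mathbf Z}[M\mid G]\le\mathbb E_{\mathbf Z}[M]\le n$. For $\nu=1$ this conclusion is trivial. Since $|\mathcal B_\tau|\le M+2$, Theorem 2(a) and Jensen's inequality give

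$$\mathbb E_{\mathbf Z}[\rho\mid G]\le\tau+\kappa T+\frac{\log(n+2)}{\eta}.\tag{7}$$

For $n\ge2$, we have $\eta\tau+\log(n+2)\le2(\eta\tau+1)\log n\le2e^{\eta\tau}\log n$, which proves (6).

Under this stricter reading, the case $n=1$ must be excluded. Take $Z_t=\theta^*=\frac12$, $\Phi_t=0$, and $\Lambda_t=\frac12$. As $\epsilon=\sqrt\eta\to0$, the regret tends to $T/4$ while $h(1)\to0$. The passage from (28) to (29) in [1] itself uses $N_\tau\ge3$.

Finally, [1, Corollary 3] takes $\eta$ of order $(\log\mathbb E_{\mathbf Z}[N_T]/T)^{2/3}$, $\epsilon=\sqrt{\eta/2}$, and $\tau=O(T^{2/3})$. With these parameters, (7) is $O\big(T^{2/3}(\log\mathbb E_{\mathbf Z}[N_T])^{1/3}\big)$ and $\mathbb P(G)\ge1-e^{-\nu\tau}$, as stated there.
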